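# HYPERGRAPH CUTS WITH SUBLINEARLY MANY EDGES LEAVE A CONSTANT GAP IN THE METRIC TSP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Applegate, Bixby, Chvátal, and Cook write each of their cutting planes for the traveling salesman problem as a hypergraph on the set of cities. Every valid inequality follows from one in this format, provided that the hypergraph may have quadratically many edges. We determine, up to a logarithmic factor, how many edges are needed in the worst case to bring the linear programming bound close to the optimum of a metric instance.

For every $n\ge180$ we construct an $n$-city metric instance (with coinciding cities) whose integrality ratio is at least $21/20$ after the addition of *all* hypergraph inequalities with at most $n/180$ distinct edges. The shapes and the multiplicities of the edges are arbitrary. The ratio persists if we also add all hypergraph inequalities whose edges can be stored in at most $\sqrt n/250$ PQ-trees. In the other direction, every metric instance has a single hypergraph inequality with $O(n\log(n/\varepsilon))$ distinct edges that raises the bound to $1-\varepsilon$ times the optimum.

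## 1 INTRODUCTION

The method of Dantzig, Fulkerson, and Johnson [5] bounds the length of a traveling salesman tour from below by a linear program, and then improves the bound by adding cuts. A computer program that follows this method has to choose a format for its cuts. The one chosen by Applegate, Bixby, Chvátal, and Cook [1] is a list of sets of cities. Their techniques assemble such lists from PQ-trees, glue old lists into new ones, and adjust the sets in a list a city at a time. We ask how good a bound could be reached by any technique at all that produces lists of moderate length.

Let $V$ be a set of $n\ge3$ cities. Vectors are indexed by the two-point subsets of $V$, which we call *pairs*; tours are identified with their incidence vectors. For $S\subseteq V$, let $\partial S$ be the set of pairs with exactly one point in $S$. For a set $F$ of pairs, write $x(F)=\sum_{e\in F}x_e$. Every tour satisfies

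$$0\le x_e\le1\ \text{ for all pairs } e,\qquad x(\partial\{v\})=2\ \text{ for all cities } v. \tag{1.1}$$

A *hypergraph* $\mathcal H$ is a family of subsets of $V$, called its *edges*, with repetitions allowed. Following [1], we set

$$\mathcal H\circ x=\sum_{S\in\mathcal H}\bigl(x(\partial S)-2\bigr)$$

and let $\mu(\mathcal H)$ be the least value of $\mathcal H\circ x$ on a tour. The *hypergraph inequality* of $\mathcal H$ is

$$\mathcal H\circ x\ge\mu(\mathcal H). \tag{1.2}$$

For a cost vector $c$, let $\tau(c)$ be the least cost of a tour. A *metric* is a nonnegative cost vector that obeys the triangle inequality; zero distances are permitted.

One observation will be used repeatedly. Write $[P]$ for 1 if the statement $P$ holds and for 0 if it fails, and suppose that

$$c_e=\alpha+\sum_{S\in\mathcal F}\lambda_S\,[e\in\partial S]\quad\text{for all pairs } e, \tag{1.3}$$

where all $\lambda_S$ are positive rationals. The components of any solution of (1.1) add up to $n$. Hence, subject to (1.1), the inequality $c^Tx\ge\tau(c)$ is equivalent to a hypergraph inequality whose distinct edges are the members of $\mathcal F$.

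Edges of size two already make the format universal. Since $x(\partial\{u,v\})=4-2x_{uv}$ under (1.1), every valid rational inequality follows from (1.1) and a hypergraph inequality with at most $\binom n2$ distinct edges. One might hope that far fewer edges suffice to get within one percent of the optimum on every metric instance. Our main result is that linearly many are necessary.

The result also covers some hypergraphs with a great many edges. An *arc* of a tour is a set of cities that are consecutive on it. We say that $\mathcal H$ *fits on $r$ tours* if there are $r$ tours such that every edge of $\mathcal H$ is an arc of at least one of them. Equivalently, after complementing the edges that contain some fixed city, we can store all the edges in $r$ PQ-trees (see [4] and Section 6 of [1]).

**THEOREM 1.1** *For every $n\ge180$ there are a metric $c$ on $n$ cities and a solution $x$ of (1.1) such that*

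$$\tau(c)=14,\qquad c^Tx=40/3,$$

*and $x$ satisfies (1.2) for every hypergraph $\mathcal H$ that has at least one of the following properties:*

*(i) $\mathcal H$ has at most $n/180$ distinct edges;*

*(ii) $\mathcal H$ fits on at most $\sqrt n/250$ tours.* □

Part (i) takes in, for large $n$, every hypergraph cut found on a shrunk graph of bounded size, as in [2]. It also takes in whatever the tightening procedure of [1] makes of a hypergraph with at most $n/180$ edges, counted with multiplicity. As for part (ii), a laminar family fits on one tour. So for large $n$ it takes in all combs, clique trees, clique-tree-like hypergraphs [1], and binested hypergraphs [10], since each of these consists of a laminar family of handles and a laminar family of teeth.

The number of edges in (i) is best possible up to a logarithmic factor.

**THEOREM 1.2** *For every metric $c$ on $n$ cities and every $\varepsilon$ with $0<\varepsilon<1$, there is a hypergraph $\mathcal H$ with at most $1600\,n\lceil\log_2(n^2/\varepsilon)\rceil$ distinct edges such that (1.1) and (1.2) imply $c^Tx\ge(1-\varepsilon)\tau(c)$.* □

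The instance of Theorem 1.1 has its cities piled up at twelve locations. In Section 6 we identify the bound that cuts with few edges yield on any instance with a fixed number of equally populated locations. As a consequence, the number of edges needed to imply the liftings of a fixed facet, written with metric coefficients, is either bounded or linear in $n$.

The closest earlier work is that of Goemans [7]. He showed that, in the graphical relaxation, combs can raise the subtour bound by a factor of at most $10/9$ and clique trees by a factor of at most $8/7$. Combined with the familiar examples of ratio $4/3$, this leaves ratios larger than ours for these two families. His analysis proceeds one family at a time, and for path inequalities its factor is $4/3$, which leaves no gap. Pegden and Sevekari [14] treat combs of bounded size on random Euclidean instances. Pelleriti and Pokutta [15] proved that linear and semidefinite formulations of the metric TSP within a factor of $1.0088$ have exponential size; the relaxations in Theorem 1.1 are under no restriction of size. We know of no earlier constant gap that holds for all hypergraphs with, say, $(\log n)^2$ edges.

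Two limitations should be kept in mind. Theorem 1.1 concerns the bound before any branching, and its instance is not Euclidean. The zero distances, on the other hand, are inessential: adding a small positive constant to all costs keeps the ratio as close to $21/20$ as we please.

## 2 TOWNS, STRAYS, AND BARGAINS

In this section we construct the vectors that escape hypergraph cuts, and we reduce the proof that they do so to three estimates.

Let $K$ be a set of $k\ge3$ *towns*. Let $y$ be a convex combination of tours through $K$. Let $z$ be a vector indexed by the pairs of towns, and $\kappa$ a number, such that

$$0\le z\le\kappa y\qquad\text{and}\qquad z(\partial R)\ge y(\partial R)\ \text{ for all }R\subseteq K. \tag{2.1}$$

Write $z_i=z(\partial\{i\})$. Then $2\le z_i\le2\kappa$; in particular, $\kappa\ge1$.

Give each town $i$ a set $V_i$ of $t_i$ cities, and let $V$ be the disjoint union of these sets. Put $t=\min t_i$ and assume $t\ge2\kappa$. The *spread* of $z$ is the vector $x$ defined by

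$$x_{uv}=\begin{cases}\dfrac{z_{ij}}{t_it_j}&\text{if }u\in V_i,\ v\in V_j,\ i\ne j,\\[3mm] \dfrac{2-z_i/t_i}{t_i-1}&\text{if }u,v\in V_i.\end{cases}$$

It satisfies (1.1). Since $z_i\ge2$, we have

$$x_{uv}\le2/t_i\quad\text{whenever }u,v\in V_i. \tag{2.2}$$

**THEOREM 2.1** *Assume (2.1). The spread of $z$ satisfies the hypergraph inequality of $\mathcal H$ in each of the following cases:*

*(i) $\mathcal H$ has $m$ distinct edges and $t\ge(8\kappa+4)m$;*

*(ii) $\mathcal H$ fits on $r$ tours and $t\ge320\,\kappa kr^2$.* □

The two parts are proved in Sections 3 and 4. In both, we tailor to $\mathcal H$ a random tour whose mean $w$ satisfies

$$w(\partial S)\le x(\partial S)\quad\text{for every edge $S$ of }\mathcal H. \tag{2.3}$$

This is enough, since then $\mathcal H\circ x\ge\mathcal H\circ w\ge\mu(\mathcal H)$, whatever the multiplicities of the edges.

All our random tours will be *itineraries*, by which we mean the following. A random tour $Y$ through $K$ with mean $y$ is drawn and given an orientation. Then each town $i$ is replaced by an ordering of $V_i$; these orderings may be random and may depend on $Y$. When $Y$ uses the pair $ij$, the resulting tour has exactly one pair between $V_i$ and $V_j$, which we call the *$ij$-link*.

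If $S$ is a union of sets $V_i$, then (2.1) gives $w(\partial S)\le x(\partial S)$ for every itinerary. We compare an arbitrary $S$ with the nearest such union. Put

$$R=\{i:|S\cap V_i|>t_i/2\},\qquad \hat S=\bigcup_{i\in R}V_i.$$

The *strays* of $S$ are the cities in the symmetric difference of $S$ and $\hat S$. Let $M_i$ be the set of strays in $V_i$, so that $|M_i|\le t_i/2$. A pair is a *bargain* for $S$ if

- both of its points are strays, or
- one of its points is a stray and the pair belongs to $\partial\hat S$.

**LEMMA 2.1** *Let $S\subseteq V$. Suppose that an itinerary with mean $w$ has the following three properties, in which probabilities are conditional on $Y$ using $ij$.*

*(A) If $|M_i|=s\ge2$, then the expected number of pairs of the tour inside $M_i$ is at least $s(s-1+2\kappa)/t_i$.*

*(B) If $y_{ij}>0$, $ij\in\partial R$, and $|M_i|=1$, then the $ij$-link contains the stray of $V_i$ with probability at least $2\kappa/t$.*

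*(C) If $y_{ij}>0$, $ij\notin\partial R$, and $|M_i|=|M_j|=1$, then the $ij$-link joins the two strays with probability at least $\kappa/(t_it_j)$.*

*Then $w(\partial S)\le x(\partial S)$.*

PROOF. Let $M$ be the set of all strays and let $F$ be the set of all bargains. By checking the cases $|e\cap M|=0,1,2$, we find that every pair $e$ satisfies

$$[e\in\partial S]=[e\in\partial\hat S]+|e\cap M|-2[e\in F].$$

Since $x$ and $w$ both satisfy (1.1), it follows that

$$x(\partial S)=z(\partial R)+2|M|-2x(F),\qquad w(\partial S)=y(\partial R)+2|M|-2w(F).$$

By (2.1), it remains to show that $x(F)\le w(F)$.

Suppose that $|M_i|=s\ge2$ and consider the bargains that meet $M_i$. Those that lie inside $V_i$ lie inside $M_i$, and by (2.2) their total $x$-weight is at most $s(s-1)/t_i$. Those that leave $V_i$ weigh at most $sz_i/t_i\le2\kappa s/t_i$. By (A), the sum of these two amounts is at most the $w$-weight of the bargains inside $V_i$.

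Each bargain not yet counted joins two different sets $V_i,V_j$, and each of its strays is the only stray in its town. Fix $i$ and $j$ for which such bargains exist. We may assume $y_{ij}>0$, since otherwise $z_{ij}=0$. If $ij\in\partial R$, then these bargains are covered by at most two cities, so their $x$-weight is at most $2z_{ij}/t\le2\kappa y_{ij}/t$. If $ij\notin\partial R$, then there is just one such bargain, and its $x$-weight is at most $\kappa y_{ij}/(t_it_j)$. By (B) or (C), this weight is at most the $w$-weight of the bargains between $V_i$ and $V_j$.

Adding these estimates over all towns and all pairs of towns gives $x(F)\le w(F)$. □

To achieve (A), we need a way of keeping one set of strays together without scattering the others. For $A\subseteq V_i$, the *$A$-shuffle* of $V_i$ is the following random ordering. List $A$ in a uniformly random order, continue with $V_i-A$ in an independent uniformly random order, and reverse the whole list with probability $1/2$.

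**LEMMA 2.2** *Let $A,M\subseteq V_i$ with $|M|=s\ge2$, and write $a=|M\cap A|$, $b=s-a$. In the $A$-shuffle, the expected number of consecutive pairs inside $M$ is at least*

$$\frac{a(a-1)}{|A|}+\frac{b(b-1)}{t_i-|A|}, \tag{2.4}$$

*where a term with denominator zero is omitted. This quantity is at least $(s-1)(s-2)/t_i$.*

PROOF. The two terms are the expected numbers of such pairs within the two parts of the list. If $a=0$ or $b=0$, then (2.4) is at least $s(s-1)/t_i$. Otherwise, by the Cauchy–Schwarz inequality, $t_i$ times (2.4) is at least

$$\Bigl(\sqrt{a(a-1)}+\sqrt{b(b-1)}\Bigr)^2\ \ge\ a(a-1)+b(b-1)+2(a-1)(b-1)\ =\ (s-1)(s-2).\qquad\square$$

A uniformly random ordering would give $s(s-1)/t_i$. So a shuffle costs each set $M$ at most $2s/t_i$ pairs, while it gives the set $M=A$ all the $s-1$ pairs that it could possibly have. The gain exceeds the loss by a factor of order $t_i$, and this is the source of our linear bound.

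## 3 ESCAPING CUTS: FEW EDGES

When $\mathcal H$ has few edges, we can afford to favor one of them at a time.

PROOF OF THEOREM 2.1(i). Draw $Y$. Independently, draw one of the $m$ distinct edges of $\mathcal H$ uniformly at random and call it $S^*$. Order each $V_i$ by the $A$-shuffle, where $A$ is the set of strays of $S^*$ in $V_i$; the shuffles are performed independently. We verify that this itinerary has properties (A), (B), (C) for every edge $S$.

Let $|M_i|=s\ge2$. If $S^*=S$, then the tour has $s-1$ pairs inside $M_i$. For any other value of $S^*$, Lemma 2.2 applies. Since $s\le t_i/2$, the expected number of pairs inside $M_i$ is at least

$$\frac{s-1}{m}+\Bigl(1-\frac1m\Bigr)\frac{(s-1)(s-2)}{t_i}\ \ge\ \frac{(s-1)(s-2)}{t_i}+\frac{s-1}{2m}.$$

By assumption, $1/(2m)\ge(4\kappa+2)/t_i$. Hence the right-hand side is at least

$$\frac{(s-1)(s+4\kappa)}{t_i}\ \ge\ \frac{s(s-1+2\kappa)}{t_i},$$

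where we have used $2(s-1)\ge s$. This is (A).

If $S^*=S$ and $|M_i|=1$, then the stray of $V_i$ comes first or last in its town, each with probability $1/2$, independently of $Y$ and of the other towns. So the probabilities in (B) and (C) are at least $1/(4m)$. This is at least $2\kappa/t$, which suffices for both.

Now Lemma 2.1 yields (2.3). □

## 4 ESCAPING CUTS: FEW PQ-TREES

A single tour has quadratically many arcs, far too many to be favored one at a time. We shall favor all of them at once, in three different ways. The first serves large sets of strays, the second serves small sets of strays, and the third serves strays that are alone in their towns.

Let $C_1,\dots,C_r$ be tours such that each edge of $\mathcal H$ is an arc of one of them. Each $C_h$ induces a cyclic order on every subset of $V$. For distinct towns $i,j$, we define two sets.

- $P_h(i,j)$ consists of the cities $u$ in $V_i$ such that some arc $A$ of $C_h$ has $A\cap V_i=\{u\}$ and $|A\cap V_j|\ge t_j/2$.
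- $N_h(i,j)$ consists of the pairs with one point in $V_i$ and one in $V_j$ that are consecutive in the cyclic order induced by $C_h$ on $V_i\cup V_j$.

**LEMMA 4.1** *$|P_h(i,j)|\le4$ and $|N_h(i,j)|\le2t_i$.*

PROOF. The cities of $V_i$ cut $C_h$ into gaps. If $u\in P_h(i,j)$, then the two gaps next to $u$ hold at least $t_j/2$ cities of $V_j$. Each gap is next to two cities of $V_i$, and so $|P_h(i,j)|\,t_j/2\le2t_j$. The second bound holds because a city has two neighbors in a cyclic order. □

PROOF OF THEOREM 2.1(ii). Draw $Y$. Independently, draw $h$ uniformly from $\{1,\dots,r\}$ and choose one of the following three modes.

*Coarse mode*, with probability $1-1/(5r)$. In the cyclic order induced by $C_h$ on each $V_i$, choose uniformly one of the $t_i$ arcs of size $\lfloor t_i/2\rfloor$. Call it $A$ and use the $A$-shuffle.

*Fine mode*, with probability $1/(10r)$. List each $V_i$ in the cyclic order induced by $C_h$, starting from a uniformly random city.

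*Link mode*, with probability $1/(10r)$. Choose uniformly one of the $k$ pairs $ij$ used by $Y$, and toss a fair coin. On heads, choose a city uniformly from $P_h(i,j)\cup P_h(j,i)$ and make it a point of the $ij$-link. On tails, choose a pair uniformly from $N_h(i,j)$ and make it the $ij$-link. In all other respects, and whenever the set to choose from is empty, the orderings are arbitrary.

Now let $S$ be an arc of $C_g$. Note that $V-S$ is an arc of $C_g$ as well.

*Property (A).* Let $|M_i|=s\ge2$. The set $M_i$ is an arc in the cyclic order induced by $C_g$ on $V_i$. In coarse mode, for every $h$, Lemma 2.2 gives an expectation of at least $(s^2-3s)/t_i$ pairs inside $M_i$.

When $h=g$, we can say more. Since $s\le\lfloor t_i/2\rfloor$, the number $a=|M_i\cap A|$ takes each of the values $1,\dots,s-1$ for exactly two choices of $A$, and it equals $0$ or $s$ for all other choices. With $b=s-a$, the mean of $ab$ is therefore $(s^3-s)/(3t_i)$, which is at most $s^2/6$. It follows that the mean of

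$$a(a-1)+b(b-1)=s^2-s-2ab$$

is at least $\frac23s^2-s$. Both denominators in (2.4) are at most $(t_i+1)/2$, and $t_i\ge15$. So the expected number of pairs inside $M_i$ is at least

$$\frac{\frac43s^2-2s}{t_i+1}\ \ge\ \frac{\frac54s^2-3s}{t_i}.$$

Averaging over $h$, we find that coarse mode contributes at least

$$\Bigl(1-\frac1{5r}\Bigr)\frac{\bigl(1+\frac1{4r}\bigr)s^2-3s}{t_i}\ \ge\ \frac{s^2-3s}{t_i}.$$

Fine mode with $h=g$ contributes at least

$$\frac{(s-1)(1-1/t_i)}{10r^2}\ \ge\ \frac{s}{40r^2}\ \ge\ \frac{(2\kappa+2)s}{t_i}.$$

The two bounds add up to $s(s-1+2\kappa)/t_i$.

*Property (B).* Here one of $S$ and $V-S$ meets $V_i$ in its stray alone and contains at least half of $V_j$. So the stray belongs to $P_g(i,j)$. By Lemma 4.1, link mode puts it in the $ij$-link with conditional probability at least

$$\frac1r\cdot\frac1{10r}\cdot\frac1k\cdot\frac12\cdot\frac18=\frac1{160kr^2}\ \ge\ \frac{2\kappa}t.$$

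*Property (C).* Here one of $S$ and $V-S$ meets $V_i\cup V_j$ in the two strays alone. So they form a pair in $N_g(i,j)$. By Lemma 4.1, link mode makes this pair the $ij$-link with conditional probability at least $1/(40kr^2t_i)$, which is at least $\kappa/(t_it_j)$.

Now Lemma 2.1 yields (2.3). □

## 5 TWELVE TOWNS

To put Theorem 2.1 to use, we need a vector $z$ that is cheaper than every tour and yet crosses every boundary at least as heavily as one fixed mixture of tours. Our example grows out of a known eight-city point, with weight $1/2$ on a cycle and weight $1$ on its diameters. This point is cut off by the crown inequality of Naddef and Rinaldi [11]; see also [9].

Take eight points $0,1,\dots,7$, with arithmetic modulo 8. Call the eight pairs $\{i,i+1\}$ *rim pairs*, the eight pairs $\{i,i+3\}$ *chords*, and the four pairs $D_i=\{i,i+4\}$ *diameters*.

**LEMMA 5.1** *If $\partial R$ contains exactly $a$ rim pairs, $b$ chords, and $g$ diameters, then $3(b-a)\le4g$.*

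PROOF. The four pairs between $D_i$ and $D_{i+1}$ form two matchings, one of rim pairs and one of chords. As $i$ runs through $0,1,2,3$, these quadruples partition the set of all rim pairs and chords. If one of $D_i,D_{i+1}$ is not in $\partial R$, then the quadruple contributes $0$ to $b-a$. If both are in $\partial R$, then one of its two matchings lies in $\partial R$ and the other is disjoint from $\partial R$, so it contributes $2$ or $-2$.

If $g=0$, then $b-a=0$. If $1\le g\le3$, then at most $g-1$ quadruples contribute, and $b-a\le2(g-1)\le4g/3$. If $g=4$, then $a>0$ because the rim is connected; hence some quadruple contributes $-2$, and $b-a\le4$. □

PROOF OF THEOREM 1.1. Let $K$ consist of the eight points and four more, $p_0,p_1,p_2,p_3$, with subscripts modulo 4. Let $G$ be the graph on $K$ formed by the eight rim pairs and the eight *spokes* $\{i,p_i\}$. Thus $p_i$ is adjacent to the two points of $D_i$. Let $d$ be the shortest-path metric of $G$.

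The tour

$$0,\ p_0,\ 4,\ 5,\ p_1,\ 1,\ 2,\ p_2,\ 6,\ 7,\ p_3,\ 3 \tag{5.1}$$

uses eight spokes, three rim pairs, and one chord; its length is 14. Since $G$ is bipartite, every tour has even length. A tour of length 12 would be a hamiltonian cycle of $G$. It would consist of all the spokes and a perfect matching of the rim, which by symmetry we may take to be $\{01,23,45,67\}$. But then it would contain the cycle $0,1,p_1,5,4,p_0$. Hence $\tau(d)=14$.

Let $y$ be the average of the eight rotations of (5.1), and define $z$ as in Table 5.1.

| | spokes | rim pairs | chords | other pairs |
|---|---|---|---|---|
| $y$ | $1$ | $3/8$ | $1/8$ | $0$ |
| $z$ | $7/6$ | $1/2$ | $0$ | $0$ |

Table 5.1: A mixture of tours and a cheaper vector

We have $0\le z\le\frac43y$. Whenever $\partial R$ contains $D_i$, it contains one of the two spokes at $p_i$. So Lemma 5.1 gives

$$z(\partial R)-y(\partial R)\ \ge\ \frac g6+\frac{a-b}8\ \ge\ 0\qquad\text{for all }R\subseteq K.$$

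Thus (2.1) holds with $\kappa=4/3$.

Distribute the $n$ cities among the twelve towns so that each town gets at least $\lfloor n/12\rfloor$. Let $c_{uv}=d_{ij}$ for $u\in V_i$, $v\in V_j$, with $d_{ii}=0$. The triangle inequality gives $\tau(c)=\tau(d)=14$. The spread $x$ of $z$ has

$$c^Tx=d^Tz=8\cdot\tfrac76+8\cdot\tfrac12=\tfrac{40}3.$$

If $m\le n/180$, then $(8\kappa+4)m\le15m\le\lfloor n/12\rfloor$. If $r\le\sqrt n/250$, then $320\kappa kr^2=5120r^2\le\lfloor n/12\rfloor$. Theorem 2.1 completes the proof. □

## 6 WHAT CUTS WITH FEW EDGES CAN PROVE

The twelve towns illustrate a general rule. Let $d$ be any rational metric on a set $K$ of $k\ge3$ towns. Let $c$ be the metric obtained by placing $t$ cities in each town, so that $n=kt$ and $\tau(c)=\tau(d)$. In the terminology of [12], the inequality $c^Tx\ge\tau(d)$ is a *zero-lifting* of the corresponding inequality on $K$. For a positive integer $m$, let $L(m,t)$ be the minimum of $c^Tx$ subject to (1.1) and all hypergraph inequalities with at most $m$ distinct edges.

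A metric $d'$ on $K$ is an *$\ell_1$-metric* if $d'_e=\sum_R\lambda_R[e\in\partial R]$ with all $\lambda_R\ge0$ (see [6]). Define

$$\tau_1(d)=\max\{\tau(d'):\ d'\text{ is an $\ell_1$-metric and }d'\le d\}.$$

**THEOREM 6.1** *For every rational metric $d$ on $k\ge3$ towns there is a constant $\gamma$ such that, for all positive integers $m$ and $t$,*

*(i) $L(m,t)\ge\tau_1(d)$ if $m\ge\binom k2$;*

*(ii) $L(m,t)\le\tau_1(d)+\gamma m/t$;*

*(iii) $L(m,t)=\tau(d)$ if $m\ge2^{k+1}t$.*

In words, the bound reaches $\tau_1(d)$ with a constant number of edges, and then it stalls until the number of edges is linear in $n$.

PROOF. The number $\tau_1(d)$ is the optimal value of the following linear program in the variables $\beta$ and $\lambda_R\ge0$: maximize $\beta$ subject to

$$\beta\le\sum_R\lambda_R\,Y(\partial R)\ \text{ for all tours $Y$ through }K,\qquad \sum_R\lambda_R[e\in\partial R]\le d_e\ \text{ for all pairs }e.$$

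(i) Take a rational optimal solution and let $d'$ be the $\ell_1$-metric that it defines. By Carathéodory's theorem, we may assume that at most $\binom k2$ of the $\lambda_R$ are positive. The lifting $c'$ of $d'$ to the cities has the form (1.3). Hence every feasible $x$ satisfies $c^Tx\ge c'^Tx\ge\tau(c')=\tau(d')$.

(ii) By linear programming duality, there are a convex combination $y$ of tours through $K$ and a vector $z\ge0$ such that $d^Tz=\tau_1(d)$ and $z(\partial R)\ge y(\partial R)$ for all $R$. Let $Z\ge1$ be an upper bound on the components of $z$. Let $\bar y$ be the average of all tours through $K$; all its components equal $2/(k-1)$. Put

$$\eta=6Zkm/t,\qquad\gamma=6Zk\,d^T\bar y.$$

If $\eta>1$, then $L(m,t)\le\tau(d)\le d^T\bar y\le\gamma m/t$. Otherwise, the vectors

$$y'=(1-\eta)y+\eta\bar y,\qquad z'=(1-\eta)z+\eta\bar y$$

satisfy (2.1) with $\kappa=Zk/(2\eta)$, and $(8\kappa+4)m\le12\kappa m=t$. By Theorem 2.1, the spread of $z'$ is feasible. Its cost is $d^Tz'\le\tau_1(d)+\gamma m/t$.

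(iii) Let $b=\lceil\log_2t\rceil$ and let $\Gamma$ be the group $\mathbb F_2^K\times\mathbb F_2^b$. Give the cities distinct labels $\varphi(u)\in\Gamma$, so that the first part of $\varphi(u)$ is the unit vector $e_i$ whenever $u\in V_i$. For $g\in\Gamma$, let $f(g)=d_{ij}$ if the first part of $g$ is $e_i+e_j$ with $i\ne j$, and let $f(g)=0$ otherwise. Then $c_{uv}=f(\varphi(u)+\varphi(v))$.

Expand $f=\sum_\chi\hat f(\chi)\chi$ in the characters $\chi:\Gamma\to\{1,-1\}$, and choose an integer $Q$ larger than all the (rational) coefficients $\hat f(\chi)$. Since $\sum_\chi\chi(g)=0$ for $g\ne0$, we have

$$f(g)=-\sum_\chi\bigl(Q-\hat f(\chi)\bigr)\chi(g)\qquad\text{for all }g\ne0.$$

With $S_\chi=\{u:\chi(\varphi(u))=1\}$, we have $\chi(\varphi(u)+\varphi(v))=1-2[uv\in\partial S_\chi]$. So $c$ has the form (1.3) with at most $|\Gamma|\le2^{k+1}t$ sets. □

**COROLLARY 6.1** *Let $d$ be a rational metric on $k\ge3$ towns such that every pair lies on some optimal tour. Let $m(t)$ be the least positive $m$ with $L(m,t)=\tau(d)$. If $d$ is an $\ell_1$-metric, then $m(t)\le\binom k2$ for all $t$. Otherwise $m(t)=\Theta(t)$.*

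PROOF. If $d'\le d$ and $\tau(d')=\tau(d)$, then $d'$ agrees with $d$ on every pair of every tour that is optimal for $d$, and so $d'=d$. Hence $\tau_1(d)=\tau(d)$ if and only if $d$ is an $\ell_1$-metric. Apply Theorem 6.1. □

The hypothesis of the corollary holds whenever $d^Tx\ge\tau(d)$ defines a facet of the traveling salesman polytope other than one given by $x_e\ge0$.

The linear alternative occurs already with eight towns. The crown inequality on eight points [11] has coefficients $3,4,5,2$ on the pairs at cyclic distances $1,2,3,4$, and its right-hand side is 22. These coefficients form a metric $d$. The rotations of the optimal tours $0,4,5,1,2,6,7,3$ and $0,4,5,1,3,7,6,2$ cover all pairs. By Lemma 5.1, every $\ell_1$-metric $d'$ satisfies

$$3\,d'(\text{chords})\le3\,d'(\text{rim pairs})+4\,d'(\text{diameters}).$$

For $d$, this would read $120\le72+32$. So the liftings of this facet, with equally many cities in each of the eight towns, need $\Theta(n)$ edges. This remains so even if we are willing to derive them from any number of hypergraph inequalities.

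## 7 CLOSING THE GAP WITH $O(n\log n)$ EDGES

Newman and Rabinovich [13] used the sparsification theorem of Batson, Spielman, and Srivastava [3] to approximate $\ell_1$-metrics by combinations of linearly many boundaries. Two additions let us handle an arbitrary metric. We exploit the free constant $\alpha$ in (1.3), and we apply the sparsification repeatedly, each time to the error left by the previous rounds.

The theorem of [3] reads as follows, after a change of basis. If $N=\sum v_iv_i^T$ is a positive definite $n\times n$ matrix and $D>1$ is an integer, then there are nonnegative numbers $s_i$, at most $Dn$ of them nonzero, such that

$$N\ \preceq\ \sum s_iv_iv_i^T\ \preceq\ \Bigl(\frac{\sqrt D+1}{\sqrt D-1}\Bigr)^2N. \tag{7.1}$$

We write $\|\cdot\|$ for the spectral norm.

**LEMMA 7.1** *For every symmetric $n\times n$ matrix $A$ with zero diagonal, there is a matrix*

$$B=\sum_\sigma\lambda_\sigma(\sigma\sigma^T-I), \tag{7.2}$$

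*with positive rational $\lambda_\sigma$ and with $\sigma$ ranging over at most $1600n$ vectors in $\{1,-1\}^n$, such that $\|A-B\|\le\|A\|/2$.*

PROOF. We may assume $A\ne0$. It is enough to obtain a strict inequality with real coefficients, and so we may scale $A$ to have $\|A\|=1/2$.

We begin with the Gaussian rounding familiar from [8]. Let $\sigma$ be the vector of signs of a centered Gaussian vector with covariance $I+A$. For $u\ne v$, the mean of $\sigma_u\sigma_v$ is $\frac2\pi\arcsin A_{uv}$. Let $A'$ be the matrix with entries $\arcsin A_{uv}$. Then

$$N=\frac\pi2\,\mathbf E\,\sigma\sigma^T=\frac\pi2I+A'.$$

The entrywise $j$-th power of $A$ is a principal submatrix of its $j$-th tensor power, so its norm is at most $2^{-j}$. The Taylor coefficients of the arcsine are nonnegative. Therefore

$$\|A'-A\|\le\arcsin\tfrac12-\tfrac12<0.024\qquad\text{and}\qquad\|A'\|\le\pi/6.$$

In particular, $N$ is positive definite and $\|N\|\le2\pi/3$.

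By (7.1) with $D=1600$, some nonnegative combination $N'$ of at most $1600n$ matrices $\sigma\sigma^T$ is such that $\Delta=N'-N$ is positive semidefinite and

$$\|\Delta\|\le\Bigl(\bigl(\tfrac{41}{39}\bigr)^2-1\Bigr)\frac{2\pi}3<0.221.$$

Let $B$ be $N'$ with its diagonal replaced by zeros. Then $B-A'$ is $\Delta$ minus its diagonal part. This is a difference of two positive semidefinite matrices of norm at most $\|\Delta\|$, and so $\|B-A'\|\le\|\Delta\|$. Altogether, $\|A-B\|<0.245<1/4$. □

PROOF OF THEOREM 1.2. Let $C$ be the matrix of costs, with zero diagonal. By the triangle inequality, no cost exceeds $\tau(c)/2$, and so $\|C\|\le n\tau(c)/2$. Let $q=\lceil\log_2(n^2/\varepsilon)\rceil$. Apply Lemma 7.1 to $-C$, then to the remaining error, and so on, $q$ times in all. The sum of the resulting matrices is a matrix $B$ of the form (7.2), with at most $1600nq$ terms, such that

$$\|C+B\|\le2^{-q}\|C\|\le\frac{\varepsilon\,\tau(c)}{2n}.$$

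Put $c'_{uv}=-B_{uv}$. With $S_\sigma=\{u:\sigma_u=1\}$, we have $-\sigma_u\sigma_v=2[uv\in\partial S_\sigma]-1$. So $c'$ has the form (1.3); let $\mathcal H$ be the corresponding hypergraph.

Each component of $c-c'$ is at most $\varepsilon\tau(c)/(2n)$ in absolute value. Hence $|c^Tx-c'^Tx|\le\varepsilon\tau(c)/2$ for every solution $x$ of (1.1), and in particular for every tour. If $x$ also satisfies (1.2), then

$$c^Tx\ \ge\ c'^Tx-\tfrac\varepsilon2\tau(c)\ \ge\ \tau(c')-\tfrac\varepsilon2\tau(c)\ \ge\ (1-\varepsilon)\tau(c).\qquad\square$$

We do not know whether $O(n)$ edges suffice for each fixed $\varepsilon$, or whether the $\sqrt n$ in Theorem 1.1(ii) can be replaced by $n$ at the price of a smaller ratio. Nor do we claim that $21/20$ is the largest ratio that cuts with $o(n)$ edges can leave.

## References

[1] D. Applegate, R. Bixby, V. Chvátal, and W. Cook, "Finding cuts in the TSP (A preliminary report)", DIMACS Technical Report 95-05, 1995.

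[2] D. Applegate, R. Bixby, V. Chvátal, and W. Cook, "TSP cuts which do not conform to the template paradigm", in: *Computational Combinatorial Optimization* (M. Jünger and D. Naddef, eds.), Springer, 2001, pp. 261–303.

[3] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers", *SIAM J. Comput.* **41** (2012), 1704–1721.

[4] K. S. Booth and G. S. Lueker, "Testing for the consecutive ones property, interval graphs, and graph planarity using PQ-tree algorithms", *J. Comput. Syst. Sci.* **13** (1976), 335–379.

[5] G. B. Dantzig, R. Fulkerson, and S. M. Johnson, "Solution of a large-scale traveling salesman problem", *Oper. Res.* **2** (1954), 393–410.

[6] M. M. Deza and M. Laurent, *Geometry of Cuts and Metrics*, Springer, 1997.

[7] M. X. Goemans, "Worst-case comparison of valid inequalities for the TSP", *Math. Programming* **69** (1995), 335–349.

[8] M. X. Goemans and D. P. Williamson, "Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming", *J. ACM* **42** (1995), 1115–1145.

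[9] S. C. Gutekunst and D. P. Williamson, "The circlet inequalities: a new, circulant-based facet-defining inequality for the TSP", arXiv:2012.12363, 2020.

[10] D. Naddef, "The binested inequalities for the symmetric traveling salesman polytope", *Math. Oper. Res.* **17** (1992), 882–900.

[11] D. Naddef and G. Rinaldi, "The crown inequalities for the symmetric traveling salesman polytope", *Math. Oper. Res.* **17** (1992), 308–326.

[12] D. Naddef and G. Rinaldi, "The graphical relaxation: a new framework for the symmetric traveling salesman polytope", *Math. Programming* **58** (1993), 53–88.

[13] I. Newman and Y. Rabinovich, "On multiplicative λ-approximations and some geometric applications", *SIAM J. Comput.* **42** (2013), 855–883.

[14] W. Pegden and A. Sevekari, "Comb inequalities for typical Euclidean TSP instances", arXiv:2012.00292, 2020.

[15] N. Pelleriti and S. Pokutta, "Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence", arXiv:2612.35578, 2026.
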